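# An area proof of the greedy guarantees for submodular cost cover problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shi, Yang and Wang (J Comb Optim 45:8, 2023) proved two theorems on the greedy algorithm for covering at minimum submodular cost. The first gives a harmonic and a logarithmic performance ratio for non-submodular potential functions. The second gives three logarithmic ratios for submodular ones. We derive all five from one observation: the greedy cost is at most the area of a staircase lying under a hyperbola. The argument uses no linear programming, charging scheme or summation by parts, and it does not need the greedy prices to be non-decreasing. As a result, it also extends the second theorem to non-submodular potentials and sharpens $H(f(V))$ in the first to $H(\delta)$, where $\delta$ is the largest potential of a singleton.

**Keywords** Greedy algorithm · Submodular cover · DR ratio · Total curvature

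## 1 Introduction

Consider a finite set $V$ with two normalized monotone set functions, a *potential* $f:2^V\to\mathbb R_+$ and a submodular *cost* $c:2^V\to\mathbb R_+$. We look for a cheapest set of full potential:

$$
\begin{aligned}
&\min\ c(A)\\
&\text{s.t. } f(A)=f(V),\quad A\subseteq V.
\end{aligned}
$$

The problem is called MIN-SCSC when $f$ is submodular, and MIN-SCNSC when it need not be. The greedy algorithm repeatedly adds an element of lowest *price*, that is, of lowest cost per unit of potential gained.

For weighted set cover, Chvátal (1979) proved the ratio $H(\delta)$, where $\delta=\max_{y\in V}f(\{y\})$ and $H(k)=1+\frac12+\cdots+\frac1k$. Wolsey (1982) extended this to integer-valued submodular potentials with linear costs, and gave three logarithmic ratios for real-valued ones. His proof constructs solutions of a dual linear program. Wan et al. (2010) handled submodular costs by charging the greedy cost to the elements of an optimal solution. As Crawford et al. (2019) point out, this charging argument needs the prices to be non-decreasing.

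Shi et al. (2021) studied non-submodular potentials through the DR ratio $\xi$. Shi et al. (2023) then allowed submodular costs of total curvature $\alpha<1$. Their theorem for MIN-SCNSC rests on three auxiliary lemmata, an averaging of ratios, and separate estimates for the integer and fractional cases. Their theorem for MIN-SCSC adds two summation-by-parts lemmata and two more estimates.

We replace these calculations by a bound on the area of one plane region. Our contributions are the following.

- We prove the theorem of Shi et al. (2023) for MIN-SCNSC by one telescoping sum and one area estimate, which treats integer and fractional potentials together (Theorem 1).
- We obtain their theorem for MIN-SCSC by reflecting the same region and by slicing it horizontally. The proof works for every $\xi>0$ and also gives the ratio $H(\delta)/(\xi(1-\alpha))$ for integer-valued potentials (Theorem 2).

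Some ingredients are classical. Inequality (4) below is the analogue of the standard price bound for set cover (see Vazirani 2001, Chap. 2). Lemma 3.1 is a geometric form of an elementary estimate that Wolsey (1982) used for monotone sequences, and the three logarithmic parameters also go back to him. Feige et al. (2004) compared areas to analyze the greedy algorithm for min-sum set cover.

Section 2 describes two features that the analysis must accommodate. Section 3 gives the definitions and our only lemma. Sections 4 and 5 prove the two theorems, and Sect. 6 concludes.

## 2 Motivation

### 2.1 Influence in networks (Kempe et al. 2003)

In the independent cascade model, the expected number of users reached from a seed set is a monotone submodular potential. Its marginal gains can be arbitrarily small positive numbers, so harmonic bounds do not apply. One uses instead logarithmic bounds whose parameters depend on the run of the algorithm.

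### 2.2 Selection of variables (Das and Kempe 2011)

Two variables may explain more together than the sum of what they explain separately. For a toy model, take $V=\{1,2\}$, $f(\{1\})=f(\{2\})=1$, $f(V)=3$ and $c(A)=|A|$. The greedy prices are $1$ and then $1/2$. An argument that multiplies inequalities by successive price differences breaks down here, because a difference is negative. We work instead with a union of rectangles, for which the order of the prices is irrelevant.

## 3 Preliminaries

Write $[g]=\{1,\dots,g\}$ and $\Delta_y f(S)=f(S\cup\{y\})-f(S)$. A set function $f$ is *normalized* if $f(\varnothing)=0$, and *monotone* if all these gains are non-negative. It is *submodular* if $\Delta_y f(T)\le\Delta_y f(S)$ whenever $S\subseteq T$ and $y\notin T$. A *polymatroid function* has all three properties.

We abbreviate $c(\{y\})$ to $c(y)$. These numbers are taken to be positive, since the curvature and the greedy rule both divide by them. We also assume $f(V)>0$; otherwise the algorithm returns $\varnothing$, which is optimal.

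**Definition 1** (total curvature, Conforti and Cornuéjols 1984) A polymatroid function $c$ has total curvature $\alpha=1-\min_{y\in V}\Delta_y c(V\setminus\{y\})/c(y)$.

**Definition 2** (DR ratio, Shi et al. 2021) For monotone $f$, the DR ratio is the greatest $\xi\in[0,1]$ satisfying $\xi\Delta_y f(T)\le\Delta_y f(S)$ whenever $S\subseteq T$ and $y\notin T$. Thus $\xi=1$ exactly when $f$ is submodular.

**Remark 1** We use the two parameters only through the inequalities

$$
\begin{aligned}
&\xi\,\Delta_y f(T)\le\Delta_y f(S) &&(S\subseteq T,\ y\in V),\\
&(1-\alpha)\,c(y)\le\Delta_y c(B)\le c(y) &&(y\notin B).
\end{aligned}
\tag{1}
$$

The first is Definition 2 if $y\notin T$, and its left side is zero if $y\in T$. The second follows from $\Delta_y c(V\setminus\{y\})\le\Delta_y c(B)\le\Delta_y c(\varnothing)$.

The area of a plane region $U$ is denoted by $|U|$.

**Lemma 3.1** *Let $U=\bigcup_{i\in[g]}(0,a_i]\times(0,b_i]$, where $a_i\ge0$, $b_i>0$ and $a_ib_i\le C$ for all $i$. If every nonzero $a_i$ lies in $[p,q]$, where $0<p\le q$, then*

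$$|U|\le C\Big(1+\ln\frac qp\Big).$$

*If moreover $q$ and all the $a_i$ are integers, then $|U|\le C\,H(q)$.*

*Proof* A point $(s,t)\in U$ satisfies $s\le a_i$ and $t\le C/a_i$ for some $i$. Hence $s\le q$ and $t\le C/\max\{s,p\}$, and in the integer case $t\le C/\lceil s\rceil$. Now integrate over $s$, using

$$
\int_0^q\frac{ds}{\max\{s,p\}}=1+\ln\frac qp,\qquad \int_0^q\frac{ds}{\lceil s\rceil}=H(q). \qquad\square
$$

## 4 The guarantee for minimum submodular cost non-submodular cover

We analyze the usual greedy algorithm, with ties broken arbitrarily.

---

**Algorithm 1** Greedy cover

**Input:** $V$, a potential $f$ and a cost $c$.

1. $A\leftarrow\varnothing$.
2. While some $x\in V$ has $\Delta_x f(A)>0$, add to $A$ an element $x$ maximizing $\Delta_x f(A)/c(x)$.
3. Return $A$.

---

Let $x_1,\dots,x_g$ be the elements chosen, in order, and let $A_i=\{x_1,\dots,x_i\}$, with $A_0=\varnothing$. If $\xi>0$, the output is feasible: all gains vanish at $A_g$, hence by (1) at every superset of $A_g$, and so $f(A_g)=f(V)$.

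The deficits $l_i=f(V)-f(A_i)$ therefore satisfy $f(V)=l_0>l_1>\cdots>l_g=0$. The price of step $i$ is $\theta_i=c(x_i)/(l_{i-1}-l_i)$, and the greedy rule says that

$$
\theta_i\,\Delta_y f(A_{i-1})\le c(y)\qquad(i\in[g],\ y\in V). \tag{2}
$$

Fix an optimal solution $A^*$.

**Theorem 1** (Shi et al. 2023, Theorem 1) *Let $f$ be normalized and monotone with DR ratio $\xi>0$, and let $c$ be a polymatroid function with total curvature $\alpha<1$. Put $K=\frac1{\xi(1-\alpha)}$. Then*

$$
c(A_g)\le K\Big(1+\ln\frac{f(V)}{f(V)-f(A_{g-1})}\Big)\,c(A^*).
$$

*If $f$ is integer-valued, then also $c(A_g)\le K\,H(f(V))\,c(A^*)$.*

*Proof* The staircase

$$U=\bigcup_{i\in[g]}(0,l_{i-1}]\times(0,\theta_i]$$

contains the disjoint rectangles $(l_i,l_{i-1}]\times(0,\theta_i]$, whose areas are $c(x_i)$. Hence

$$
c(A_g)\le\sum_{i=1}^g c(x_i)\le|U|. \tag{3}
$$

For $i\in[g]$, $B\subseteq V$ and $y\notin B$, inequalities (1) and (2) give

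$$
\theta_i\,\Delta_y f(A_{i-1}\cup B)\le c(y)/\xi\le K\,\Delta_y c(B).
$$

Sum this as $B$ grows from $\varnothing$ to $A^*$, one element $y$ at a time. Both ends telescope, and $f(A_{i-1}\cup A^*)=f(V)$, so

$$
\theta_i\,l_{i-1}\le K\,c(A^*). \tag{4}
$$

Both bounds now follow from (3) and Lemma 3.1, with $C=Kc(A^*)$, $p=l_{g-1}$ and $q=f(V)$. $\square$

## 5 The three-parameter guarantee for submodular and non-submodular potentials

For $y$ with $f(\{y\})>0$, let $\beta_y$ be the least positive number among $\Delta_y f(A_0),\dots,\Delta_y f(A_{g-1})$. Note that $\beta_y\le f(\{y\})$. By (1), $A^*$ contains such an element $y$, since $f(A^*)>0$. Define

$$
\lambda_1=\frac{\max_i\theta_i}{\min_i\theta_i},\qquad
\lambda_2=\max_{y\in A^*,\ f(\{y\})>0}\frac{f(\{y\})}{\beta_y},\qquad
\lambda_3=\frac{f(V)}{f(V)-f(A_{g-1})}.
$$

The case $\xi=1$ of the first assertion below is Theorem 2 of Shi et al. (2023); Remark 2 matches the notation.

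**Theorem 2** *Under the hypotheses of Theorem 1,*

$$
c(A_g)\le K\big(1+\ln\min\{\lambda_1,\lambda_2,\lambda_3\}\big)\,c(A^*).
$$

*If $f$ is integer-valued, then also $c(A_g)\le K\,H(\delta)\,c(A^*)$.*

*Proof* The bound with $\lambda_3$ is Theorem 1. The bound with $\lambda_1$ is its mirror image: use (3) and (4), and apply Lemma 3.1 to $U$ with the two axes exchanged.

For the remaining bounds, give each $y\in A^*$ its own staircase

$$
U_y=\bigcup_{i\in[g]}(0,a_i(y)]\times(0,\theta_i],\qquad a_i(y)=\min\{f(\{y\}),\,\Delta_y f(A_{i-1})\}.
$$

By (1), for $y\notin B$ we have $\xi\Delta_y f(A_{i-1}\cup B)\le a_i(y)$ and $(1-\alpha)c(y)\le\Delta_y c(B)$. Summing as $B$ grows from $\varnothing$ to $A^*$ gives

$$
\xi\,l_{i-1}\le\sum_{y\in A^*}a_i(y),\qquad (1-\alpha)\sum_{y\in A^*}c(y)\le c(A^*). \tag{5}
$$

A nonempty horizontal section of $U$, at height $t$, has length $l_{i-1}$ for some $i$ with $\theta_i\ge t$. The section of $U_y$ at the same height has length at least $a_i(y)$. Integrating over $t$, we obtain from the first inequality of (5) that

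$$
\xi\,|U|\le\sum_{y\in A^*}|U_y|. \tag{6}
$$

If $f(\{y\})=0$, then $U_y$ is empty. Otherwise, by (2), Lemma 3.1 applies to $U_y$ with $C=c(y)$, $p=\beta_y$ and $q=f(\{y\})$. Thus $|U_y|\le(1+\ln\lambda_2)\,c(y)$, and $|U_y|\le H(\delta)\,c(y)$ if $f$ is integer-valued. Substituting in (6), and using (3) and the second inequality of (5), gives both bounds. $\square$

**Remark 2** Suppose that $f$ is submodular, so that $K=1/(1-\alpha)$. By (2), for $i<g$,

$$\theta_i\,\Delta_{x_{i+1}}f(A_i)\le\theta_i\,\Delta_{x_{i+1}}f(A_{i-1})\le c(x_{i+1}).$$

Hence $\theta_i\le\theta_{i+1}$ and $\lambda_1=\theta_g/\theta_1$. Also $\beta_y=\Delta_y f(A_{m-1})$, where $m$ is the first index with $\Delta_y f(A_m)=0$. These are the parameters of Shi et al. (2023).

Their statement leaves the element $y\in A^*$ in $\lambda_2$ unquantified. We have written the maximum over $y$, which their summation over $A^*$ requires. One cannot choose $y$ freely. For example, cover $\{1,2,3\}$ by the sets $\{3\},\{1\},\{2\},\{1,2\}$, with linear costs $1,2,4,5$. The algorithm pays $7$ and the optimum is $6$, although the optimal set $y=\{3\}$ has $f(\{y\})/\beta_y=1$.

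**Remark 3** The table shows what each part of the earlier proof has been replaced by.

| In Shi et al. (2023) | Here |
|---|---|
| Separate lemmata for $f$ and $c$, then an averaging of the ratios $c(y)/\Delta_y f(A_{i-1})$, whose denominators may vanish | The single telescoping sum (4) |
| Four estimates for sums of ratios | Lemma 3.1 |
| A summation by parts for $\lambda_1$ | Exchanging the axes |
| A second summation by parts for $\lambda_2$ | Comparing horizontal sections |

For Theorem 1, the classical price bound (4) remains, and the saving lies in reaching it and summing it. For Theorem 2, the charging argument disappears altogether, and with it the need for non-decreasing prices. Their monotonicity appears only in Remark 2, to identify the parameters.

## 6 Conclusions and future works

The greedy guarantees of Shi et al. (2023) are all bounds on the area of the staircase $U$. Integrating along one axis gives $H(f(V))$ and $\lambda_3$, and integrating along the other gives $\lambda_1$. Comparing $U$ with the staircases of the optimal elements gives $\lambda_2$ and the sharper harmonic factor $H(\delta)$. Since the order of the prices plays no role, it would be interesting to see whether the same argument shortens the analysis of Crawford et al. (2019) for approximate oracles.
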